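# Sampling Without Replacement Inherits Every Convex Confidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling algorithms for Monte Carlo inference draw from a finite population without replacement, while most confidence bounds are proved for independent draws. Hoeffding's comparison theorem connects the two settings, but it compares expectations of convex functions rather than probabilities. We show that the probabilities can be compared too. For any population and any sequence of convex sets, the probability that the running mean ever leaves the sets is at most 8 times larger without replacement than with it. For a single scalar tail the factor is $1+O(\sqrt{n/N})$, where $n$ and $N$ are the sample and population sizes. We also show that at a fixed sampling fraction, $n$ draws without replacement are worth about $N\log\frac{N}{N-n}$ independent draws, and no more. None of these comparisons needs an assumption on the population. They let finite-population bandit algorithms use i.i.d. confidence sequences as black boxes.

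## 1. Introduction

Deciding from a subsample whether a long sum is large or small is a basic step in scalable inference. Chen & Ghahramani (2016) use it to sample a discrete variable with law $p(x)\propto f_0(x)\prod_{j=1}^N f_j(x)$. After a Gumbel perturbation, their task is to identify the best arm of a Multi-Armed Bandit (MAB) in which each arm holds a finite population of $N$ rewards, drawn without replacement.

They obtain guarantees in two ways. For lil'UCB (Jamieson et al., 2014), they inspect the i.i.d. analysis and argue, by a theorem of Hoeffding (1963), that the exponential inequalities inside it survive. For their racing algorithm, they use a bound proved specifically for finite populations, or else assume normality. They also observe that the first route takes no advantage of the negative correlation between draws.

This raises a question. *Does an i.i.d. error probability carry over to sampling without replacement regardless of how it was proved?* In its simplest form, with $\hat\mu_n$ and $\tilde\mu_n$ the means of $n$ draws without and with replacement, it asks for a universal constant $c$ such that

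$$P(\hat\mu_n\ge t)\le c\,P(\tilde\mu_n\ge t)\quad\text{for all populations, all } n\le N \text{ and all } t. \tag{1}$$

The standard tools do not give Eq. 1. A likelihood ratio gives a factor of at least $e^{n(n-1)/2N}$, which is unbounded once $n\gg\sqrt N$. Hoeffding's theorem can give the trivial bound 1 when the right side of Eq. 1 is arbitrarily small (Sec. 5.1). A sequential algorithm moreover needs a statement about all $n$ at once.

In this paper we prove Eq. 1 with $c=8$, uniformly over time and for arbitrary convex sets in any dimension. We show that the constant in Eq. 1 itself tends to 1 with the sampling fraction. We then determine how much a comparison of this kind can gain from the negative correlation. To our knowledge these are the first comparisons for general populations that have bounded constants and leave both the threshold and the i.i.d. tail unchanged.

Sec. 2 expresses the guarantees needed by bandit algorithms in terms of convex sets, and Sec. 3 states the results. Related work is discussed in Sec. 4, examples that limit possible improvements are given in Sec. 5, and Sec. 6 concludes. Proofs are in Appx. A.

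## 2. Confidence Bounds for a Finite Population

### 2.1. The Guarantee Needed for Racing

Consider $N$ real rewards with mean $\mu$ and range at most $C$. Let $\hat\mu_T$ and $\hat\sigma_T^2$ be the mean and the (biased) variance of the first $T$ draws without replacement. The racing algorithm of Chen & Ghahramani (2016) takes as input an uncertainty bound $G$ that vanishes at $T=N$. Suppose that for every such population

$$P\big(\exists\, T<N:\ \hat\mu_T-\mu>G(\delta,T,\hat\sigma_T,C)\big)\le\delta. \tag{2}$$

Then, by their Props. 3 and 1, racing finds the best arm with probability at least $1-\delta$, and the resulting discrete sampler has total variation error at most $\delta$.

### 2.2. Confidence Bounds as Convex Sets

Replace each reward $l$ by the vector $(l,l^2)$. The inequality $\hat\mu_T-\mu\le G$ says that the mean of the sampled vectors lies in

$$K_T=\Big\{(u,v):\ v\ge u^2,\ \ u-\mu\le G\big(\delta,T,\sqrt{v-u^2},C\big)\Big\}. \tag{3}$$

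Since $v-u^2$ is concave, $K_T$ is convex whenever $G$ is a nondecreasing concave function of $\hat\sigma^2$. This covers arbitrary deterministic boundaries, empirical Bernstein boundaries and Studentized boundaries.

More generally, if the $j$'th reward is replaced by the $j$'th basis vector of $\mathbb R^N$, the sample mean becomes the empirical distribution. So convex sets also describe bounds on Kolmogorov distances, Wasserstein distances, relative entropies and suprema of empirical processes.

## 3. Comparing Sampling With and Without Replacement

### 3.1. Notations

The population is a list $l_1,\dots,l_N$ of points in a real vector space, with $N\ge2$. Let $(I_1,\dots,I_N)$ be a uniform random permutation of $[N]=\{1,\dots,N\}$, and let $J_1,J_2,\dots$ be i.i.d. uniform on $[N]$. We write

$$\hat\mu_n=\frac1n\sum_{j=1}^n l_{I_j},\qquad \tilde\mu_m=\frac1m\sum_{j=1}^m l_{J_j},\qquad \pi_n=\frac nN .$$

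Convex sets need not be closed, bounded or symmetric, and need not contain the population mean. The symbols $c_1,c_2\ge1$ denote absolute constants.

### 3.2. A Time-Uniform Comparison

**Proposition 1.** *For every population, every $n_1\le N$ and all convex sets $K_1,\dots,K_{n_1}$,*

$$P(\exists\, n\le n_1:\ \hat\mu_n\notin K_n)\ \le\ \min\{8,\ 2+c_1\sqrt{\pi_{n_1}}\}\ P(\exists\, n\le n_1:\ \tilde\mu_n\notin K_n).$$

The proof is in Appx. A.1–A.3. We couple the two samples and condition on the *last* time at which $\hat\mu_n\notin K_n$. Unlike the first such time, the last one reveals nothing about the order of the earlier draws. The i.i.d. mean is then a centered random perturbation of $\hat\mu_n$. With constant probability it falls on the far side of a hyperplane that separates $\hat\mu_n$ from $K_n$.

### 3.3. An Asymptotically Lossless Comparison

For a single scalar test, the loss disappears with the sampling fraction.

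**Proposition 2.** *For every real population, every $n\le N$ and every interval $K$,*

$$\big(1-36\sqrt{\pi_n}\big)\,P(\hat\mu_n\notin K)\ \le\ P(\tilde\mu_n\notin K).$$

The error is relative, and it is uniform over thresholds and populations. In particular it covers lattice populations, heavy tails and exponentially small probabilities. It is informative throughout the range $\sqrt N\ll n\ll N$, where the laws of the two index sequences are asymptotically singular.

The proof, in Appx. A.4, uses a different idea. We cut the sample into blocks, select $k$ blocks whose sums are close in rank, and replace them by $k$ copies of the largest. This creates repeated draws and never decreases the sum. A double count shows that the operation concentrates very little probability on any outcome.

### 3.4. The Effective Sample Size

The expected number of distinct indices in $m$ independent draws is $N(1-(1-1/N)^m)$. For $n<N$, let $m(n)$ be the largest $m$ for which this is at most $n$:

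$$m(n)=\left\lfloor\frac{\log(1-n/N)}{\log(1-1/N)}\right\rfloor\approx N\log\frac N{N-n}.$$

Note that $m(n)\ge n$.

**Proposition 3.** *For every population, every $1\le n_0<N$ and all convex sets $K_n$,*

$$P(\exists\, n\in[n_0,N):\ \hat\mu_n\notin K_n)\ \le\ \frac{c_2}{\pi_{n_0}}\ P(\exists\, n\in[n_0,N):\ \tilde\mu_{m(n)}\notin K_n).$$

The proof is in Appx. A.5. For example, up to a constant factor in the error probability, a sample of 90% of a large population obeys every convex bound that holds for $m(0.9N)\approx2.3N$ independent draws. Sec. 5.4 shows that the factor $1/\pi_{n_0}$ is necessary and that $m(n)$ is optimal to first order.

### 3.5. Consequences for MABs

Let $\tilde\sigma_m^2$ be the biased variance of the first $m$ independent draws.

**Corollary 4.** *Let $B(\delta,m,\sigma,C)\ge 0$ be nondecreasing and concave in $\sigma^2$. Suppose that for every $\delta\in(0,1)$ and every real population of range at most $C$,*

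$$P\big(\exists\, m\ge 1:\ \tilde\mu_m-\mu>B(\delta,m,\tilde\sigma_m,C)\big)\le\delta .$$

*Then Eq. 2 holds for $G=B(\delta/8,T,\hat\sigma,C)$. For any $\epsilon\in(0,1)$ it also holds for*

$$G=\begin{cases}B(\delta/16,\ T,\ \hat\sigma,\ C), & T<\epsilon N,\\ B\big(\epsilon\delta/(2c_2),\ m(T),\ \hat\sigma,\ C\big), & \epsilon N\le T<N.\end{cases}$$

The first claim is Prop. 1 applied to the sets in Eq. 3. For the second, Props. 1 and 3 bound the error on the two ranges of $T$ by $\delta/2$ each. Racing with either bound therefore has the guarantees of Sec. 2.1.

**Remark 5.** Prop. 1 also serves algorithms that pull arms at different, adaptive rates. For arm $i$, take functions $\psi_{i,n}$ with convex sublevel sets. Put $\hat M_i=\max_{n\le N}\psi_{i,n}(\hat\mu_{i,n})$ and define $\tilde M_i$ in the same way from independent draws. Then $P(\hat M_i>x)\le8P(\tilde M_i>x)$ for all $x$. Events of this form are the ones used to analyze lil'UCB. If arms $i\ne j$ are shuffled independently, conditioning on one arm at a time gives

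$$P(\hat M_i+\hat M_j>x)\le64\,P(\tilde M_i+\tilde M_j>x),$$

which is the form needed by pairwise likelihood-ratio stopping rules with additive thresholds.

## 4. Related Work

Hoeffding (1963, Thm. 4) proved that $Ef(\hat\mu_n)\le Ef(\tilde\mu_n)$ for continuous convex $f$. Luh & Pippenger (2014) gave a proof by a martingale coupling, and Ben-Hamou et al. (2018) extended the approach to weighted sampling. The coupling in Appx. A.1 is the one used by Ben-Hamou et al. Shao (2000) compared increasing convex functions of the maximal partial sum for negatively associated variables. All of these results compare expectations.

Convex comparisons can be turned into tail bounds, but the reference tail must then be replaced by a regular majorant, such as a log-concave one (Pinelis, 1998; Bentkus, 2004). For two-valued populations, direct comparisons of hypergeometric and binomial tails are classical (Uhlmann, 1966). Montgomery-Smith & Pruss (2001) compare tails of independent and i.i.d. sums, at the price of a constant factor in the threshold.

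Another line of work proves particular inequalities for finite populations. It includes Serfling (1974), Bardenet & Maillard (2015), Greene & Wellner (2017), Waudby-Smith & Ramdas (2020) and Shekhar & Ramdas (2026). For the bounded means that they treat, these bounds can be numerically better than what Cor. 4 provides. Our results differ in applying to every convex acceptance region and in using only its true i.i.d. error probability.

Several ingredients of our proofs are borrowed. Reversing time goes back at least to the reverse martingale in Serfling (1974). Combining a separating functional with a moment bound is a device from decoupling theory (de la Peña & Montgomery-Smith, 1995). Grouping coordinates into exchangeable blocks is in the spirit of Peres (2004). Behind Prop. 3 is the observation of Basu (1958) that an i.i.d. sample mean is improved by averaging over its distinct units.

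## 5. Examples

### 5.1. The Convex Order Is Not Enough

Let one reward be 1 and the others 0, and take $t=\mu=1/N$. Then

$$P(\hat\mu_n\ge t)=\pi_n,\qquad P(\tilde\mu_n\ge t)=1-(1-1/N)^n .$$

Every convex $f\ge\mathbf 1_{[t,\infty)}$ has $Ef(\tilde\mu_n)\ge f(\mu)\ge1$. So Hoeffding's theorem gives no bound below 1, however small $\pi_n$ is. The ratio of the second probability to the first is $1-\frac{n-1}{2N}+O(\pi_n^2)$, so the factor in Prop. 2 cannot be replaced by 1.

### 5.2. The Universal Constant Exceeds 2.39

Let $l_j=(2N+1)^{-j}$, $n=N$ and $K=(-\infty,\mu)$. Then $\hat\mu_N\notin K$ surely. Let $W_j$ be the number of times index $j$ occurs in $N$ independent draws. Since $\sum_j|W_j-1|\le2N$, the sign of $\tilde\mu_N-\mu$ is that of the first nonzero $W_j-1$.

As $N\to\infty$, any fixed number of the $W_j$ converge to independent Poisson(1) variables. Hence $P(\tilde\mu_N\notin K)\to(1-2/e)/(1-1/e)$. The constant 8 therefore cannot be lowered below $(e-1)/(e-2)>2.39$, even in Eq. 1.

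### 5.3. Convexity Is Needed

Let the $l_j$ be basis vectors, and let $K$ be the finite set of empirical distributions of those $n$-samples that contain a repeated index. Then $P(\hat\mu_n\notin K)=1$, whereas $P(\tilde\mu_n\notin K)\le e^{-n(n-1)/2N}$.

### 5.4. The Effective Sample Size Is Optimal

Fix $\pi\in(0,1)$ and $\lambda>\log\frac1{1-\pi}$, and put $n=\lfloor\pi N\rfloor$, $m=\lfloor\lambda N\rfloor$. Let $k$ rewards be $-1$ and the others 0. As $N\to\infty$,

$$\frac{P(\hat\mu_n\ge0)}{P(\tilde\mu_m\ge0)}\to\big((1-\pi)e^{\lambda}\big)^k,$$

which is unbounded in $k$. So no population-free comparison holds if $m(n)$ is increased by a fixed factor.

For the prefactor, take the population of Sec. 5.1, with $n\le N/2$ and $m(n)>n$. Then $P(\hat\mu_n\ge1/n)=\pi_n$. The event $\tilde\mu_{m(n)}\ge1/n$ requires drawing the nonzero reward twice. Since $m(n)\le2n\log2$, this has probability at most $m(n)^2/(2N^2)\le\pi_n^2$. The ratio is thus at least $1/\pi_n$.

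## 6. Discussion

We have shown that an i.i.d. guarantee with convex acceptance regions remains valid without replacement, for any population and any schedule of looks, once its error probability is multiplied by 8. For bounds that depend on $\delta$ through $\log(1/\delta)$, this adds $\log 8$ to that term. An algorithm could also imitate independent draws by re-using cached rewards. Our results concern the plain sample mean, which is what the racing and adapted lil'UCB algorithms compute.

Some quantitative questions remain open. The best universal constant in Prop. 1 lies between $(e-1)/(e-2)$ and 8, and we have not optimized $c_1$ or $c_2$. The best error term in Prop. 2 has order between $\pi_n$ and $\sqrt{\pi_n}$. We do not know whether the constant in Prop. 1 also tends to 1 with the sampling fraction.

## A. Proofs

### A.1. The Coupling and the Last Exit Time

Take an i.i.d. uniform sequence on $[N]$, and set $r_j=r$ if its $j$'th term is the $r$'th distinct value to appear. Call $(r_j)_{j\ge1}$ the *pattern*. Given the pattern, the distinct values in order of appearance form a uniform permutation. We may therefore take $I$ independent of the pattern and set $J_j=I_{r_j}$.

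For the first $m$ draws we use the following functions of the pattern:

- $w_r=\#\{j\le m:r_j=r\}$ is the multiplicity of position $r\in[N]$;
- $d_m=\max_{j\le m}r_j$ is the number of distinct indices;
- $a_k=\#\{r:w_r=k\}$ is the number of indices drawn exactly $k$ times;
- $Y=\sum_k\binom k2a_k$ is the number of colliding pairs of draws.

The collision indicators of different pairs are pairwise independent, and $k$ given draws coincide with probability $N^{1-k}$. Hence, for $k\ge1$,

$$EY=\binom m2\frac1N,\qquad \operatorname{Var}Y\le EY,\qquad Ea_k\le\binom mkN^{1-k}. \tag{4}$$

With $\sigma$ a uniform permutation of $[n]$, independent of the pattern, define

$$q(n,m)=\inf_{x\in\mathbb R^n}P\Big(d_m\le n,\ \ \sum_{r=1}^n\big(w_r-\tfrac mn\big)x_{\sigma(r)}\ge0\Big).$$

**Lemma 6.** *Let $\mathcal T\subseteq[N]$ be nonempty. For $n\in\mathcal T$, let $K_n$ be convex and let $m_n$ be a positive integer. Then*

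$$P(\exists\, n\in\mathcal T:\tilde\mu_{m_n}\notin K_n)\ \ge\ \min_{n\in\mathcal T}q(n,m_n)\cdot P(\exists\, n\in\mathcal T:\hat\mu_n\notin K_n).$$

*Proof.* Let $\tau$ be the largest $n\in\mathcal T$ with $\hat\mu_n\notin K_n$, if there is one. The indices $I_{n+1},\dots,I_N$ determine $\hat\mu_{n'}$ for all $n'\ge n$, so they determine whether $\tau=n$. Condition on values of these indices for which $\tau=n$, and write $m=m_n$. Then $(I_1,\dots,I_n)$ is a uniform ordering of a fixed set and is independent of the pattern.

The mean $\tilde\mu_m$ has finitely many possible values. The convex hull of those that lie in $K_n$ is a compact subset of $K_n$, so it does not contain $\hat\mu_n$. Hence there is a linear functional $\phi$ on the span of the population that is strictly less than $\phi(\hat\mu_n)$ on this hull. (Take $\phi=0$ if the hull is empty.) Thus $\phi(\tilde\mu_m)\ge\phi(\hat\mu_n)$ implies $\tilde\mu_m\notin K_n$.

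On the event $d_m\le n$,

$$m\big(\phi(\tilde\mu_m)-\phi(\hat\mu_n)\big)=\sum_{r=1}^n\big(w_r-\tfrac mn\big)\phi(l_{I_r}).$$

Therefore $P(\tau=n,\ \tilde\mu_{m_n}\notin K_n)\ge q(n,m_n)P(\tau=n)$. Sum over the disjoint events $\{\tau=n\}$. ∎

### A.2. The Sign of a Permutation Statistic

We use two published facts.

**(F1)** If $Z$ is centered with $0<EZ^4<\infty$, then $P(Z\ge0)\ge(2\sqrt3-3)(EZ^2)^2/EZ^4$ (He et al., 2008; see also Veraar, 2008, Prop. 2.3).

**(F2)** Among unit vectors $x\in\mathbb R^s$ with zero sum, $\sum x_r^4$ is maximized by a multiple of $(s-1,-1,\dots,-1)$ (Dalén, 1987).

**Lemma 7.** *Let $y\in\mathbb R^s$ be nonzero with zero sum, and put $b(y)=s\sum y_r^4/(\sum y_r^2)^2$. For every $x\in\mathbb R^s$ and a uniform permutation $\sigma$ of $[s]$,*

$$P\Big(\sum_r y_rx_{\sigma(r)}\ge0\Big)\ge\frac{2\sqrt3-3}{\max\{3,b(y)\}}.$$

*Proof.* Call the sum $Z$. Adding a constant to $x$ does not change $Z$, and $Z=0$ if $x$ is constant. So we may assume that $x$ and $y$ are unit vectors with zero sum. Then $EZ=0$ and $EZ^2=1/(s-1)$. By (F1), it suffices to show that $\kappa:=(s-1)^2EZ^4\le\max\{3,b(y)\}$.

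Since $|Z|\le1$, we have $\kappa\le s-1$, which settles $s\le3$. For $s\ge4$, put $u=\sum x_r^4$ and $v=\sum y_r^4$, and write $(s)_k$ for the falling factorial. Expanding $Z^4$ according to which indices coincide gives the formula of Pitman (1937):

$$\begin{aligned}EZ^4&=\frac{uv}s+\frac{4uv+3(1-u)(1-v)}{(s)_2}+(1-2u)(1-2v)\Big(\frac6{(s)_3}+\frac9{(s)_4}\Big)\\&=\frac3{s^2-1}+\frac{s(s+1)}{(s-1)(s-2)(s-3)}(u-u_0)(v-u_0),\qquad u_0=\frac{3(s-1)}{s(s+1)}.\end{aligned}$$

If $v\ge u_0$, this is nondecreasing in $u$, so it is largest for the vector in (F2). For that vector, $Z$ is a multiple of a uniformly chosen coordinate of $y$, and $\kappa=b(y)$.

If $v<u_0$, we use $u,v\ge1/s$ to get $(u-u_0)(v-u_0)\le(u_0-1/s)^2$. Since $s\ge4$,

$$\kappa\le3-\frac6{s+1}+\frac{4(s-1)(s-2)}{s(s+1)(s-3)}\le3.\qquad∎$$

### A.3. Proof of Prop. 1

By Lemma 6, it suffices to prove $q(n,n)\ge1/8$ and $q(n,n)\ge1/2-O(\sqrt{\pi_n})$. Together these give $1/q(n,n)\le2+O(\sqrt{\pi_n})$.

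Take $m=n$, so that $d_m\le n$ always. Fix $x$ and let $Z=\sum_{r\le n}(w_r-1)x_{\sigma(r)}$. If $Y=0$ then $Z=0$. In particular we may assume $n\ge2$.

**The bound $1/8$.** Condition on a pattern with $Y>0$. Let $S=\{r\le n:w_r\ne1\}$, and condition also on the set $\sigma(S)$. Lemma 7 applies to $y=(w_r-1)_{r\in S}$.

There are $\sum_{k\ge2}(k-1)a_k$ positions $r\le n$ with $w_r=0$. With all sums over $k\ge2$, it follows that

$$|S|=\sum ka_k,\qquad\sum_r y_r^2=\sum k(k-1)a_k=2Y,\qquad\sum_r y_r^4=\sum k(k-1)(k^2-3k+3)a_k.$$

Write $\langle h\rangle=Y^{-1}\sum_{k\ge2}\binom k2a_kh(k)$ for the average of $h$ over colliding pairs. Then $b(y)=\langle\frac1{k-1}\rangle\langle k^2-3k+3\rangle$, and the AM–GM inequality gives

$$\sqrt{b(y)}\le\Big\langle\frac3{2(k-1)}+\frac{k^2-3k+3}6\Big\rangle\le\sqrt3+\Big\langle\binom{k-2}3\Big\rangle. \tag{5}$$

The last step holds termwise. For $k=2,3,4,5$ the left-hand terms are $\frac53,\frac54,\frac53,\frac{61}{24}$. From $k\ge5$ to $k+1$ they increase by at most $(k-1)/3\le\binom{k-2}2$.

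We next bound the mean of the last average in Eq. 5. Given $J_1=J_2$, let $k^*$ be the multiplicity of this index among the $n$ draws, so that $k^*-2\sim\mathrm{Bin}(n-2,1/N)$. Let $Y_j'$ count the colliding pairs among the first $j$ of a sequence of uniform draws from $N-1$ values. Put

$$g(k)=E\Big[\Big(\tbinom k2+Y'_{n-k}\Big)^{-1}\Big],\qquad 2\le k\le n.$$

By symmetry among the pairs of draws,

$$E[\langle h\rangle;\,Y>0]=\binom n2\frac1N\,E[h(k^*)g(k^*)]. \tag{6}$$

For $k<n$, the increment $Y'_{n-k}-Y'_{n-k-1}$ has conditional mean $(n-k-1)/(N-1)\le k$ given the earlier draws. As $\binom k2+k=\binom{k+1}2$, Jensen's inequality gives $g(k)\ge g(k+1)$.

For nondecreasing $h$, Chebyshev's association inequality now gives $E[h(k^*)g(k^*)]\le Eh(k^*)\,Eg(k^*)$. Dividing Eq. 6 by its case $h=1$ yields

$$E\Big[\Big\langle\binom{k-2}3\Big\rangle\,\Big|\,Y>0\Big]\le E\binom{k^*-2}3=\binom{n-2}3N^{-3}\le\frac16 .$$

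By Lemma 7, Eq. 5 and the convexity of $t\mapsto t^{-2}$,

$$P(Z\ge0\mid Y>0)\ge\frac{2\sqrt3-3}{(\sqrt3+1/6)^2}>\frac18 .$$

**The bound $1/2-O(\sqrt{\pi_n})$.** Condition on the pattern. To each position of multiplicity $k\ge2$, assign $k-1$ positions in $[n]$ of multiplicity 0, using each of these once. Then

$$Z=Z_2+\sum_{k\ge3}\sum_{j=1}^{k-1}\Delta_{k,j}.$$

Here $Z_2$ is a sum of $a_2$ differences $x_{\sigma(r)}-x_{\sigma(r')}$ over disjoint pairs of positions. Each $\Delta_{k,j}$ is a sum of $a_k$ such differences, over disjoint pairs that avoid the positions used by $Z_2$.

Swapping the two positions in every pair of $Z_2$ changes its sign and fixes $Z-Z_2$. Since $\sum_{k\ge3}(k-1)/k^3<1$, we get

$$P(Z\ge0)\ge\tfrac12P(|Z_2|\ge|Z-Z_2|)\ge\tfrac12-\tfrac12\sum_{k,j}P(|Z_2|<k^3|\Delta_{k,j}|). \tag{7}$$

Fix $k\ge3$ with $a_k\ge1$, and fix $j$. From the pairs of $Z_2$, form $L=\lfloor a_2/a_k\rfloor$ disjoint groups of $a_k$ pairs, with sums $\Delta'_1,\dots,\Delta'_L$. The vector $(\Delta_{k,j},\Delta'_1,\dots,\Delta'_L)$ is exchangeable. Hence $\nu=\#\{i:|\Delta'_i|\ge|\Delta_{k,j}|\}$ stochastically dominates the uniform law on $\{0,\dots,L\}$.

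By swapping positions within a group, we may multiply the $\Delta'_i$ by independent random signs without changing the joint law of $(Z_2,\Delta_{k,j})$. We now use the inequality of Erdős (1945). If $\nu$ coefficients of a Rademacher sum have modulus at least $\alpha>0$, the sum lies in any given half-open interval of length $2\alpha$ with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}$. The event below is empty when $\Delta_{k,j}=0$, and otherwise it is covered by $k^3$ such intervals. Thus

$$P(|Z_2|<k^3|\Delta_{k,j}|)\le k^3E(\nu+1)^{-1/2}\le\frac{2k^3}{\sqrt{L+1}}\le2k^3\sqrt{\frac{a_k}{a_2+1}} .$$

Let $\Gamma=\sum_{k\ge3}k^4\sqrt{a_k/(Y+1)}$. If $\Gamma\le1/2$, then $Y-a_2\le\Gamma^2(Y+1)\le(Y+1)/4$, and Eq. 7 is at least $(1-3\Gamma)/2$. This lower bound on $P(Z\ge0)$ is trivial if $\Gamma>1/2$.

It remains to average over the pattern. By Eq. 4 and Chebyshev's inequality,

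$$E\frac1{Y+1}\le P(Y<EY/2)+\frac2{EY}\le\frac6{EY},\qquad\frac{Ea_k}{EY}\le\frac{2\pi_n^{k-2}}{k!}.$$

The Cauchy–Schwarz inequality then gives $E\Gamma\le\sum_{k\ge3}k^4(12\pi_n^{k-2}/k!)^{1/2}=O(\sqrt{\pi_n})$. ∎

### A.4. Proof of Prop. 2

**Lemma 8.** *Let $k\ge2$ and $L\ge16k^2$ be integers. Let $U_1,\dots,U_{2L}$ be a uniformly random ordering of reals $u_1\le\dots\le u_{2L}$. For every $t$,*

$$P(U_1+\dots+U_L\ge t)\le e^{6k^2/\sqrt L}\,P(kU_1+U_{k+1}+\dots+U_L\ge t).$$

*Proof.* Call the two probabilities $p$ and $p'$. Then $p$ is the fraction of $L$-subsets $A\subset[2L]$ with $\sum_{j\in A}u_j\ge t$. Likewise $p'$ is the fraction of pairs $(A',i)$, with $|A'|=L-k$ and $i\notin A'$, that satisfy $ku_i+\sum_{j\in A'}u_j\ge t$. The total number of pairs is

$$(L+k)\binom{2L}{L-k}=\frac{(L)_k}{(L+k-1)_{k-1}}\binom{2L}L\le L\binom{2L}L. \tag{8}$$

Give each $j\in A$ the *level* $\#\{j'\notin A:j'<j\}\in\{0,\dots,L\}$. Put $h=\lceil\sqrt L\rceil$. A *window* is a set of $h$ consecutive integers that meets $\{0,\dots,L\}$, so there are $L+h$ windows. For a $k$-subset $F\subset A$, let $\omega(A,F)$ be the number of windows that contain the levels of all elements of $F$. We sum $\omega$ in two ways.

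First fix $A$. Each level lies in exactly $h$ windows, so on average a window holds $\ell=Lh/(L+h)$ elements of $A$. Note that $\ell\ge\sqrt L/2\ge2k$. A window holding $z$ elements contributes $\binom zk\ge(z-k)_+^k/k!$ to the sum over $F$. By Jensen's inequality,

$$\sum_F\omega(A,F)\ge(L+h)\frac{(\ell-k)^k}{k!}. \tag{9}$$

Next map $(A,F)$ to $(A',i)=(A\setminus F,\ \max F)$, and fix the image. Let $g_1\le\dots\le g_k$ be the levels of the elements of $F$. The $j$'th smallest element of $F$ has rank $g_j+j$ in $[2L]\setminus A'$. So the levels determine $F$, and $(A',i)$ determines $g_k$.

Given a preimage and a window counted by $\omega$, translate the window to $\{1,\dots,h\}$. The levels become a nondecreasing sequence of length $k$ in $\{1,\dots,h\}$. Since $g_k$ is known, this sequence determines both the window and $F$. Therefore

$$\sum_{(A,F)\mapsto(A',i)}\omega(A,F)\le\binom{h+k-1}k\le\frac{(h+k)^k}{k!}. \tag{10}$$

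Because $i=\max F$, the inequality $\sum_{j\in A}u_j\ge t$ implies $ku_i+\sum_{j\in A'}u_j\ge t$. Summing $\omega$ over all such $A$ and using Eqs. 8–10 gives

$$p\,(L+h)(\ell-k)^k\le p'\,L\,(h+k)^k.$$

Finally, $h/L\le2/\sqrt L$, $k/h\le k/\sqrt L$ and $k/\ell\le2k/\sqrt L\le1/2$, so

$$\frac{h+k}{\ell-k}=\frac{(1+h/L)(1+k/h)}{1-k/\ell}\le\exp\Big(\frac{2+k+4k}{\sqrt L}\Big)\le e^{6k/\sqrt L}.\qquad∎$$

*Proof of Prop. 2.* We may assume $\sqrt{\pi_n}<1/36$. The complement of $K$ is a disjoint union of at most two half-lines, and both means have finite support. After changing signs if necessary, it therefore suffices to compare the events $n\hat\mu_n\ge t$ and $n\tilde\mu_n\ge t$.

For a weight vector $v\in\mathbb R^n$, put $S(v)=\sum_{r\le n}v_rl_{I_r}$. Its law depends only on the multiset of weights. We have $n\hat\mu_n=S(1,\dots,1)$, and given the pattern of the first $n$ draws, $n\tilde\mu_n=S(w_1,\dots,w_n)$. Condition on the pattern and let

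$$\Theta=\sum_{k\ge2}k^2\sqrt{a_k/n}.$$

Suppose $\Theta\le1/12$. Then $\sum_{k\ge2}ka_k\le n\Theta^2$, so $a_1\ge n/2$. We pass from unit weights to the multiset of the $w_r$ in stages, one for each $k\ge2$ with $a_k\ge1$. Stage $k$ replaces $ka_k$ unit weights by $a_k$ weights equal to $k$ and $(k-1)a_k$ zeros. At least $a_1$ unit weights are present throughout.

At stage $k$, put $L=\lfloor n/(2a_k)\rfloor$. Since $\Theta\le1/12$, we have $L\ge n/(4a_k)\ge36k^4$. Choose $L$ disjoint blocks of $a_k$ positions of unit weight. Choose $L$ further disjoint blocks of the same size among the positions $n+1,\dots,N$, which is possible because $N-n\ge n/2$.

Condition on the indices $I_r$ outside these $2L$ blocks, and on the unordered family of the $2L$ index sets that occupy them. The block sums are then in uniformly random order. The stage amounts to giving weight $k$ to the first block and weight 0 to the next $k-1$ blocks. By Lemma 8, it multiplies $P(S(v)\ge t)$ by at least

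$$e^{-6k^2/\sqrt L}\ge\exp\big(-12k^2\sqrt{a_k/n}\big).$$

Combining the stages gives a factor of at least $e^{-12\Theta}$, so

$$P(n\tilde\mu_n\ge t\mid\text{pattern})\ge(1-12\Theta)\,P(n\hat\mu_n\ge t).$$

This inequality is trivial when $\Theta>1/12$, so it holds for every pattern.

By Eq. 4, $Ea_k/n\le\pi_n^{k-1}/k!$. Since $k^2/\sqrt{k!}\le4$ for all $k$,

$$E\Theta\le\sqrt{\pi_n}\Big(2\sqrt2+4\sum_{j\ge1}36^{-j}\Big)\le3\sqrt{\pi_n}.$$

Averaging over the pattern completes the proof. ∎

### A.5. Proof of Prop. 3

Fix $n<N$ and write $m=m(n)$, $\pi=\pi_n$. By Lemma 6, it suffices to show that $q(n,m)\ge\pi/c_2$.

The number of distinct indices $d_m$ is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Such a sum is at most the ceiling of its mean with probability at least $1/2$ (Jogdeo & Samuels, 1968). Since $Ed_m\le n$, we have $P(d_m\le n)\ge1/2$.

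Put $\rho=m/n$. On the event $d_m\le n$, the vector $y=(w_r-\rho)_{r\le n}$ has zero sum. By Lemma 7 it is enough to prove

$$P\big(d_m\le n,\ \text{ and }\ y=0\text{ or }b(y)\le20480/\pi\big)\ge\tfrac14. \tag{11}$$

We always have $b(y)\le n$, so Eq. 11 holds if $n^2\le1024N$. Assume from now on that $n^2>1024N$, which implies $n>1024$.

Put $\lambda=m/N$ and $\eta=\min\{\lambda,1\}\ge\pi$. From $Ed_m\le n$ we get $\pi\ge1-e^{-\lambda}$. Hence

$$\max\{1,\lambda\}\le\rho\le\lambda+\frac\lambda{e^\lambda-1}\le\lambda+\frac2{2+\lambda}. \tag{12}$$

*Second moment.* On $d_m\le n$ we have $\sum y_r^2=Q$, where $Q:=m+2Y-m\rho$. By Eqs. 4 and 12,

$$EQ=m(1+\lambda-\rho)-\lambda\ge\frac{m\eta}3-\frac{m\eta}n\ge\frac{m\eta}4,\qquad\operatorname{Var}Q\le\frac{2m^2}N .$$

Chebyshev's inequality gives $P(Q<m\eta/8)\le128/(N\eta^2)\le128N/n^2\le1/8$.

*Fourth moment.* We claim that on $d_m\le n$, $\sum y_r^4$ is at most a nonnegative random variable $H$ with $EH\le40N\lambda^2$. The multiset $\{w_r:r\le N\}$ consists of $N$ counts, each distributed as $\mathrm{Bin}(m,1/N)$.

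If $\lambda>1$, take $H=\sum_{r\le N}(w_r-\rho)^4$. Each count has fourth central moment at most $3\lambda^2+\lambda$, and $|\rho-\lambda|\le1$. So $EH\le8N(3\lambda^2+\lambda+1)\le40N\lambda^2$.

If $\lambda\le1$, then $0\le\rho-1\le\lambda$. The number of zeros among $w_1,\dots,w_n$ is $n-d_m\le m-d_m=\sum_r(w_r-1)_+$. We may therefore take

$$H=8\sum_{r\le N}\big[(w_r-1)_+^4+(w_r-1)_+\big]+8N\lambda^4 .$$

The bracket equals $(w_r)_4+2(w_r)_3+(w_r)_2$, and the $j$'th factorial moment of a count is at most $\lambda^j$. Again $EH\le40N\lambda^2$.

Markov's inequality gives $P(H>320m^2/N)\le1/8$. So with probability at least $\frac12-\frac18-\frac18=\frac14$, we have $d_m\le n$ and

$$b(y)\le\frac{n\cdot320m^2/N}{(m\eta/8)^2}=\frac{20480\,\pi}{\eta^2}\le\frac{20480}\pi .$$

This proves Eq. 11. ∎
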